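# On Identifiability of Nonnegative Matrix Factorization Without Sufficient Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples the determinant criterion of Fu, Huang and Sidiropoulos needs to identify a sparse random factor. Let the factor be $N\times r$, with about $k=\theta N$ nonzeros per column for a small constant $\theta$, and let the other factor be any matrix of full column rank. The ground truth is the unique global optimum once $N-r$ exceeds $(2e+o(1))\,k\log(N/k)$, for every bounded law of the nonzero entries. The constant $2e$ is optimal. At this threshold the factor is almost square and is provably not sufficiently scattered. The same result holds for $\ell_1$-based complete dictionary learning.

## 1. Introduction

Nonnegative matrix factorization (NMF) models a matrix $X\in\mathbb R^{M\times N}$ of $N$ samples as $X=WH^\top$, where $W\in\mathbb R^{M\times r}$ and $H\in\mathbb R^{N\times r}$ is nonnegative. The factors can be interpreted only if they are determined up to permutation and scaling.

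Early guarantees assumed separability [2]. Huang et al. [3] replaced it by the *sufficiently scattered* condition. Volume minimization [4, 5] needs that condition only on $H$, provided the rows of $H$ sum to one. Seeking the mildest possible assumptions, Fu, Huang and Sidiropoulos [1] normalized the columns of $H$ instead. Their proof and its successors [6–9] share one argument: scattering confines the feasible set to a Euclidean ball, and Hadamard's inequality or an equivalent bound does the rest.

We show that the criterion of [1] works well beyond the reach of this argument, and we find where it stops working. For sparse random factors, it needs barely more samples than factors. The excess $N-r$ has the same order as the number of measurements needed to recover a *single* column of $H$ by compressed sensing. To our knowledge, this is the first sharp threshold for global optimality in this criterion.

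## 2. Background

Let $X=W_\natural H_\natural^\top$, where $W_\natural$ has full column rank. The criterion of [1] is
$$\min\ \det(W^\top W)\quad\text{s.t.}\quad X=WH^\top,\quad H^\top\mathbf 1=\mathbf 1,\quad H\ge0. \tag{1}$$
Hu and Huang [7] proposed its signed version for complete dictionary learning:
$$\min\ \det(W^\top W)\quad\text{s.t.}\quad X=WH^\top,\quad \|H_{:,j}\|_1=1\ \text{ for all }j. \tag{2}$$

**Definition 1 (Identifiability).** A criterion *identifies* the model if $H_\natural$ has rank $r$ and the optimal solutions exist and equal $(W_\natural,H_\natural)$ up to column permutation and scaling.

Let $\bar H$ be $H_\natural$ with its columns scaled to unit $\ell_1$ norm. Every feasible factor is $\bar HA$ for an invertible $A$, and the objective is proportional to $|\det A|^{-2}$. Identification therefore means that $|\det A|<1$ for every feasible $A$ other than a signed permutation matrix.

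**Definition 2 (Sufficiently Scattered).** A matrix $\bar H\ge0$ is sufficiently scattered if $\bar Ha\ge0$ implies $\|a\|_2\le\mathbf 1^\top a$, with equality only for multiples of coordinate vectors.

Under this condition, (1) identifies the model [1]. That proof takes the ground truth to be feasible, so the hypothesis concerns the normalized matrix $\bar H$. Both Definition 2 and the scattering condition of [7] imply
$$\|a\|_2\le\|\bar Ha\|_1\quad\text{whenever }\bar Ha\ge0. \tag{3}$$

Scattering of sparse random nonnegative factors was observed numerically in [1, 10]. For Bernoulli–Gaussian factors, order $r\log r$ samples suffice for (2) [7] and for uniqueness of the sparsest factorization [11]. Combinatorial criteria that count zeros can dispense with scattering [11, 12]. Our question is whether the determinant can do so too, and how far.

## 3. Main Result

Let $\xi$ be a bounded random variable with $\mathbb P(\xi=0)=0$ and $\mathbb E\xi^2=1$. Put $\rho=(\mathbb E|\xi|)^2\in(0,1]$. The entries of $H_\natural$ are independent. Each is zero with probability $1-\theta$, and is otherwise a copy of $\xi/\sqrt{\theta N}$.

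**Theorem 1.** *For every $c>0$ there is $\theta_0>0$, depending only on $c$ and the law of $\xi$, with the following property. Fix $\theta\in(0,\theta_0)$ and set*
$$\varepsilon=2c\,\theta\log(1/\theta).$$
*With probability tending to one as $N\to\infty$, the following hold for all $W_\natural$ of full column rank.*

*(a) If $c>e$ and $N-r\ge\varepsilon N$, then (2) identifies the model. So does (1) when $\xi>0$.*

*(b) If $c<\max\{1,e\rho\}$ and $N-r\le\varepsilon N$, then (2) does not identify the model. Neither does (1) when $\xi>0$.*

*(c) For any $c$, if $N-r\le\varepsilon N$, then (3) is false. In particular, $\bar H$ is not sufficiently scattered.*

Table 1 restates (a) and (b). Since $c$ is arbitrary in (c), scattering requires an excess $N-r$ that is larger than the true threshold by an unbounded factor as $\theta\to0$.

**Table 1.** The excess $N-r$ in units of $k\log(N/k)$, where $k=\theta N$ and $\theta\to0$.

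| Nonzero entries | Failure below | Identification above |
|---|---|---|
| Constant modulus (binary or $\pm1$) | $2e$ | $2e$ |
| Uniform on $[0,1]$, as in [1] | $3e/2$ | $2e$ |
| Any bounded law | $2\max\{1,e\rho\}$ | $2e$ |

The factor $e$ comes from volume. An almost square random matrix with unit columns has volume about $e^{-N/2}$. Its column space also contains nonnegative vectors close to the coordinate vectors of $\mathbb R^N$, and these are nearly orthogonal. They can therefore win collectively even when each has a larger $\ell_1$ norm than a true column.

To prove (a), we write each feasible column as a convex combination of a true column, a mixture of a few true columns, and a remainder. The main work is to show that all minors formed from remainders are exponentially small in their order.

## 4. Proof of Theorem 1

### 4.1. Conventions and tools

Write $H=H_\natural$. Its columns are $h_j$, their supports are $\Omega_j$, and their span is $V$. A competitor $A$ for some of the columns gives a competitor $A\oplus I$ for all of them, and a violation of (3) can be padded with zeros. We may therefore assume $r=\lfloor(1-\varepsilon)N\rfloor$.

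The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{vol}B=\det(B^\top B)^{1/2}$. Absolute values and positive parts act entrywise. Set
$$\ell(y)=\|y\|_1/\sqrt{\theta N},\qquad \ell_j=\ell(h_j),\qquad \bar h_j=h_j/\ell_j .$$
From now on we normalize by $\ell$, which only rescales the criteria. Note that $\ell(y_E)\le(|E|/\theta N)^{1/2}\|y\|$ for every set $E$ of rows.

The entries of $Z=H-\mathbb EH$ have variance $\sigma^2/N$, where $1-\theta\le\sigma^2\le1$. Each column of $\mathbb EH$ is the same multiple of $\mathbf 1$, with norm at most $\sqrt\theta$. For $S\subseteq[r]$ of size $s$, let $P_S$ project onto the orthogonal complement of $\mathbf 1$ and $\{h_j:j\notin S\}$, and put
$$\nu=\varepsilon+s/N .$$

Constants are chosen in three stages.

- First come $\delta,\eta,L_0,M_1,M_2,M_3$, which do not depend on $\theta$. The constant in $O(\delta)$ depends only on $c$ and the law of $\xi$.
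- Next, $\theta$ is taken small. We write $o_\theta(1)$ for a quantity that can then be made arbitrarily small for large $N$. All other constants may depend on $\theta$.
- Last, $N\to\infty$, and $o(1)$ refers to this limit. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. These bounds are uniform in the deterministic sets and vectors involved, so they survive polynomially many unions.

We use four known results.

**(T1)** [13, Theorem 2, with Jensen's inequality]. Let $F$ be a function of independent variables, let $F^{(i)}$ be its value after resampling the $i$th, and put $\mathcal V=\sum_i(F-F^{(i)})_+^2$. Then $\|(F-\mathbb EF)_+\|_{L^p}\le2\sqrt p\,\|\sqrt{\mathcal V}\|_{L^p}$ for $p\ge2$. In particular, $\mathcal V\le v$ implies $\mathbb P(F\ge\mathbb EF+t)\le8e^{-t^2/(30v)}$.

**(T2)** (Hanson–Wright [14]). Let $x$ have at most $N$ independent centered entries of size $O(N^{-1/2})$, and let $\|B\|=O(1)$. Then $\mathbb P(|x^\top Bx-\mathbb Ex^\top Bx|>t)\le2e^{-N\min(t,t^2)/C}$.

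**(T3)** (Gordon [15]). Let the matrix $G$, the vectors $g,g'$ and the scalar $g_0$ have i.i.d. centered Gaussian entries. For finite families $a_i,q_j$ and arbitrary numbers $\psi_{ij}$,
$$\mathbb E\min_i\max_j\big[\langle q_j,Ga_i\rangle+g_0\|a_i\|\|q_j\|+\psi_{ij}\big]\ \ge\ \mathbb E\min_i\max_j\big[\|a_i\|\langle g,q_j\rangle+\|q_j\|\langle g',a_i\rangle+\psi_{ij}\big].$$

**(T4)** (Tikhomirov [16]). Let $B$ be $N\times n$ with i.i.d. entries from a fixed nondegenerate law, where $N/n$ is at least a constant greater than one. There are $u,v>0$ such that, for large $N$ and every deterministic $B_0$, we have $\mathbb P(\sigma_{\min}(B+B_0)\le u\sqrt N)\le e^{-vN}$.

By Hoeffding's inequality, w.o.p. for all $i\ne j$,
$$|\Omega_j|=(1+o(1))\theta N,\quad|\Omega_i\cap\Omega_j|\le2\theta^2N,\quad\|h_j\|=1+o(1),\quad\ell_j=\sqrt\rho+o(1). \tag{4}$$

**Lemma 1.** *Fix $\delta\in(0,1)$. For small $\theta$, the following hold w.o.p.*

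*(i) $\|Z\|\le C$ and $\sigma_{\min}(P_{[r]}Z)\ge1/C$.*

*(ii) For a given $S$, all entries of $P_S-\nu I$ are $o(1)$.*

*(iii) For all $S$ simultaneously, $\operatorname{vol}(P_SH_S)^2\ge\big((1-\delta)(\nu+\varepsilon)/e\big)^s$.*

*Proof.* (i) The norm bound is the usual net estimate. Apply (T4) to $\sqrt N[Z,\ z+\tau\mathbf 1]$, where $z$ is one more independent column. With probability at least $1-e^{-vN}$, for infinitely many integers $\tau$,
$$\|Za+(t/\tau)(z+\tau\mathbf 1)\|\ge u\|a\|\quad\text{for all }a,t.$$
Let $\tau\to\infty$.

(ii) Let $b_n$ be the rows of $[\sqrt NZ_{S^c},\mathbf 1]$. Put $G=\sum_nb_nb_n^\top$ and $G_n=G-b_nb_n^\top$. Part (i), applied with row $n$ deleted, gives $\|G_n^{-1}\|\le C/N$. By the Sherman–Morrison formula,
$$(P_S)_{nn}=(1+b_n^\top G_n^{-1}b_n)^{-1},\qquad|(P_S)_{nl}|\le|b_n^\top G_n^{-1}b_l|\quad(l\ne n).$$
The last quantity is $o(1)$ by Hoeffding's inequality. By (T2),
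$$b_n^\top G_n^{-1}b_n=\sigma^2\operatorname{tr}G_n^{-1}+o(1)=\sigma^2\operatorname{tr}G^{-1}+o(1).$$
Thus the diagonal entries agree up to $o(1)$. Their sum is $N-r+s-1$.

(iii) Order $S$. Let $d_i$ be the distance from its $i$th column to the span of $\mathbf 1$, the columns outside $S$, and the earlier columns in $S$. The volume is $\prod_id_i$, and this span has codimension at least $N-r+s-i$. By (T2),
$$d_i^2\ge(1-\delta/3)\big(\varepsilon+(s-i+1)/N\big),$$
except with conditional probability $e^{-N/C}$.

The probability of $L$ exceptions is at most $N^Le^{-LN/C}$. For a large constant $L$, this survives a union bound over all $S$. Exceptional distances are at least $1/C$ by (i), so they cost at most a factor $(1-\delta/3)^s$ once $s$ exceeds a constant. There are polynomially many smaller sets, and w.o.p. none of them has an exception.

Finally, with $z=\varepsilon/\nu$,
$$\frac1s\sum_{i=1}^s\log\Big(\varepsilon+\frac iN\Big)\ge\frac1{\nu-\varepsilon}\int_\varepsilon^\nu\log x\,dx=\log\nu-1+\frac{z\log(1/z)}{1-z}\ge\log(\nu+\varepsilon)-1,$$
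because the last fraction is at least $z\ge\log(1+z)$. ∎

### 4.2. A comparison lemma

We transfer (T3) to $Z$ by Lindeberg's method, following the approach of [17, 18]. Below, $g$ and $g'$ have independent $\mathcal N(0,\sigma^2/N)$ entries.

**Lemma 2.** *For $R,\zeta>0$ there is $\alpha>0$ with the following property. Let $Z'$ have independent entries distributed as those of $Z$. Let $\mathcal S$ and $\mathcal U$ be nonempty deterministic sets of pairs $(a,v)$ and $(q,p)$. Suppose all dimensions are at most $N$, all four vectors have norm at most $R$, and $\|a\|_\infty,\|q\|_\infty\le\alpha$. Then w.o.p.*
$$\inf_{\mathcal S}\sup_{\mathcal U}\big[\langle q,Z'a\rangle+\langle p,v\rangle\big]\ge\mathbb E\inf_{\mathcal S}\sup_{\mathcal U}\big[\|a\|\langle g,q\rangle+\|q\|\langle g',a\rangle+\langle p,v\rangle\big]-\zeta .$$

*Proof.* Let $G$ be Gaussian with the same variances as $Z'$. We modify the left side three times. Each change is at most $\zeta/10$, both w.o.p. for $Z'$ and in expectation for $G$.

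First, replace $\mathcal S$ and $\mathcal U$ by nets of size $e^{CN}$.

Second, let $a^\sharp,q^\sharp$ retain the entries of modulus greater than $R_1/\sqrt N$. Each has at most $R^2N/R_1^2$ nonzeros. By Hoeffding's inequality and a net, all submatrices of this size have arbitrarily small norm when $R_1$ is large. So we may replace the objective by
$$\Phi=\langle B,Z'\rangle+\langle p,v\rangle,\qquad B=qa^\top-q^\sharp a^{\sharp\top}.$$
Here $|B_{nj}|\le\alpha R_1/\sqrt N$ and $\|B\|_F\le R^2$.

Third, for a large constant $\beta$, replace the min–max by
$$f(Z')=-\frac1{\beta N}\log\sum_{\mathcal S}\Big(\sum_{\mathcal U}e^{\beta N\Phi}\Big)^{-1}.$$
Neither $R_1$ nor $\beta$ depends on $\alpha$.

Let $\pi$ average over $\mathcal S\times\mathcal U$ with weights proportional to $e^{\beta N\Phi}(\sum_{\mathcal U}e^{\beta N\Phi})^{-2}$. Differentiation and Hölder's inequality give
$$\partial_{nj}f=\pi(B_{nj}),\qquad|\partial_{nj}^3f|\le C(\beta N)^2\pi(|B_{nj}|^3).$$
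If $\alpha\le1/(4\beta R_1)$, moving one entry by $t$ changes each weight by a factor of at most $e^{\sqrt N|t|}$.

Differentiate $\mathbb Ef(Z'\cos t+G\sin t)$ in $t$, and expand $\partial_{nj}f$ in the $(n,j)$ entry about zero. The constant and linear terms have zero expectation, since the first two moments match. In the remainder, the weight bound lets us pass to the weights with that entry set to zero, and back, at a constant cost. Hence
$$|\mathbb Ef(Z')-\mathbb Ef(G)|\le CN^{-3/2}(\beta N)^2\max_B\sum_{n,j}|B_{nj}|^3\le C\beta^2R_1R^4\alpha .$$
Choose $\alpha$ to make this at most $\zeta/10$. The weight bound also gives $\sum_{n,j}(f-f^{(nj)})^2\le CR^4/N$, so $f(Z')$ concentrates by (T1). Apply (T3), in which the term containing $g_0$ contributes $o(1)$. ∎

### 4.3. Projections of one vector

For $m\in\{1,2,3\}$, call $(w,t,x)\in V\times\mathbb R^r\times\mathbb R^r$ *$m$-regular* if
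$$\|w\|,\ \ell(w)\le mM_1,\qquad\|H^\top w-x\|_\infty\le m\eta,\qquad\|t\|_1\le mM_2. \tag{5}$$
A *shift* is a pair $w_0,y_0\in\mathbb R^N$ with $\|w_0\|\le M_1$ and $\|y_0\|,\ell(y_0)\le2M_2$. Relative to a shift, the *cost* of the triple is
$$\Gamma=\gamma^2+\|x\|^2,\qquad\gamma=c^{-1/2}\,\ell\big((|w+w_0|-|Ht+y_0|)_+\big).$$
Thus $x$ records the large correlations of $w$ with true columns, and $\gamma$ measures its mass outside an envelope made of a few true columns. The shift will be needed in Lemma 4.

The next lemma refines Gordon's low $M^*$ estimate [15] for a subspace that contains planted sparse vectors.

**Lemma 3.** *For $\delta\in(0,1)$ and $M_1$ there is $\eta>0$ such that the following holds for every $M_2$, every sufficiently small $\theta$, and every constant $L_1$. Fix $S$ and a shift. W.o.p., every $3$-regular triple with $|\operatorname{supp}t|\le L_1$ and $\Gamma\le2$ satisfies*
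$$\|P_Sw\|^2\le(\nu+\varepsilon)(\Gamma+\delta). \tag{6}$$

*Proof.* Write $P=P_S$ and $\lambda=\sqrt{2\log(1/\theta)}$, so that $\lambda^2\theta=\varepsilon/c$.

*Step 1: an auxiliary vector.* Fix $T\subseteq[r]$ of bounded size. For $b$ supported on $T\cap S$ and $\varphi\ge0$, set
$$z=Zb+\varphi g,\qquad u=Pz-\nu Zb,\qquad\psi^2=\|b\|^2+\varphi^2 .$$
We claim that w.o.p., uniformly for bounded $\psi$ and up to additive errors $o(1)$,
$$\|Pz\|^2=\sigma^2\nu\psi^2,\qquad\|Pz\|_\infty=0,\qquad N\|Zb\|_4^4\le3\|b\|^4+C_0\|b\|_4^4/\theta, \tag{7}$$
$$\langle u,w_0\rangle=0,\qquad\big\|(|u|-\lambda\psi\sqrt{\nu/N})_+\big\|\le\psi\sqrt{\nu\theta}, \tag{8}$$
$$\langle|u|,|h_j|\rangle\le\psi\sqrt{\nu\theta}\quad(j\in T),\qquad\langle|u|,|y_0|\rangle\le2M_2\psi\sqrt{\nu\theta}. \tag{9}$$
Here $C_0=16\,\mathbb E\xi^4$.

By a net, it suffices to fix $(b,\varphi)$. Condition on $H_{S^c}$, which determines $P$. Then (7) follows from (T2), Hoeffding's inequality and their Gaussian versions.

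By Lemma 1(ii), we may replace $u$ by $P^\circ Zb+\varphi Pg$, where $P^\circ$ is $P$ with its diagonal removed. Now $\sqrt Nu_n$ is centered, has variance at most $\nu\psi^2+o(1)$, and is independent of row $n$ of $H_S$. With (4), this gives (9) in expectation.

Moreover, $\sqrt Nu_n$ is a Gaussian plus a sum of independent terms of size $o(1)$, and its fourth moment is bounded. A standard Gaussian $\mathsf g$ satisfies $\mathbb E(|\mathsf g|-\lambda)_+^2\le e^{-\lambda^2/2}=\theta$. The central limit theorem therefore gives (8) in expectation.

The left sides of (8) and (9) are convex and $O(1)$-Lipschitz in $u$, and $u$ is an $O(1)$-Lipschitz linear function of the variables $Z_{nj},g_n$. Resampling $Z_{nj}$ also changes a weight in (9), which contributes at most $C|u_n|/\sqrt N$. Hence $\mathcal V=O(N^{-1}\log N)$ in every $L^p$, and (T1) proves the claim.

*Step 2: a deterministic consequence.* Let $w\in\mathbb R^N$, not necessarily in $V$. Suppose that $\operatorname{supp}t\subseteq T$, that $\Gamma\le2$, and that (5) holds with $m=3$, where the bound on $H^\top w-x$ is required only on $T$. Put $\delta_1=\delta/20$.

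Split $w+w_0=w'+w''$ with $|w'|=(|w+w_0|-|Ht+y_0|)_+$ and $|w''|\le\sum_j|t_j||h_j|+|y_0|$. Apply (8) to $w'$ and (9) to $w''$. Since $\theta/\varepsilon=o_\theta(1)$,
$$\langle u,w\rangle\le\psi\sqrt{\nu\varepsilon}\,\gamma+(4M_1+5M_2)\psi\sqrt{\nu\theta}+o(1)\le\psi\sqrt{\nu\varepsilon}\,(\gamma+\delta_1)+o(1).$$

Split $b=b'+b''$, where $b'$ retains the entries of modulus greater than $\sqrt\eta\|b\|$. Then $\|b'\|_1\le\|b\|/\sqrt\eta$, so
$$\langle Zb',w\rangle\le\big(\|x\|+3\sqrt\eta+3M_1\sqrt{\theta/\eta}\big)\|b\|.$$
Hölder's inequality and (7) give
$$\langle Zb'',w\rangle\le\|Zb''\|_4\|w\|_1^{1/2}\|w\|^{1/2}\le3M_1(3\theta+C_0\eta)^{1/4}\|b\|+o(1).$$
Choose $\eta$, and then $\theta$, so that $\langle Zb,w\rangle\le(\|x\|+\delta_1)\|b\|+o(1)$.

Let $D^2=\nu\|b\|^2+\varepsilon\varphi^2$. Then $\nu(\nu\|b\|^2+\varepsilon\psi^2)\le(\nu+\varepsilon)D^2$. Since $Pz=\nu Zb+u$, the Cauchy–Schwarz inequality gives
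$$\langle Pz,w\rangle\le\sqrt{\nu+\varepsilon}\,(\sqrt\Gamma+2\delta_1)D+o(1).$$
For $q=P(z-w)$, it follows that
$$\begin{aligned}\|q\|^2-\sigma^2(\nu-\varepsilon)\varphi^2&=\sigma^2D^2-2\langle Pz,w\rangle+\|Pw\|^2+o(1)\\&\ge\|Pw\|^2-\sigma^{-2}(\nu+\varepsilon)(\sqrt\Gamma+2\delta_1)^2-o(1).\end{aligned}$$
If $w$ violates (6), we obtain
$$\|q\|^2-\sigma^2(\nu-\varepsilon)\varphi^2\ge\varepsilon\delta/2. \tag{10}$$

*Step 3: comparison.* Suppose a triple as in the lemma, with $w=Ha$, violates (6). The vector $v=Z_Sa_S-w$ lies in $\ker P$. By Lemma 1(i), $\|a\|,\|v\|,\|w\|\le R$ for a constant $R$. Take $\alpha$ from Lemma 2 with radius $6R$ and $\zeta=\varepsilon\delta/20$. The sets
$$T=\operatorname{supp}t\cup\{j\in S:|a_j|>\alpha\},\qquad I=\{n:|(Pw)_n|>\alpha/2\}$$
have bounded size, so by a union bound we may fix them. Put $J=S\setminus T$, and condition on all entries outside the block $Z'=Z_{I^c,J}$.

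Consider all $(a_S,w,v)$ such that:

- $\|a_S\|,\|w\|,\|v\|\le R$, $Pv=0$ and $\|a_J\|_\infty\le\alpha$;
- $|(Pw)_n|\le\alpha/2$ for $n\notin I$;
- for some $t,x$, the hypotheses of Step 2 hold and (6) fails.

This set does not depend on $Z'$. Let $q$ range over vectors with $\|q\|\le3R$ and $\|q_{I^c}\|_\infty\le\alpha$. The assumed violation forces
$$F:=\inf_{a_S,w,v}\ \sup_q\ \langle q,Z_Sa_S-w-v\rangle=0 .$$
Lemma 2 applies to $F$, since $\|Z_T\|,\|Z_{I,J}\|\le2$ w.o.p.

In the Gaussian problem, put $b=a_{T\cap S}$ and $\varphi=\|a_J\|$, and choose $q=P(z-w)$. This choice is allowed by (7). Its objective value is
$$\|q\|^2-\varphi\langle g_I,q_I\rangle+\big\langle Z_{I,J}^\top q_I+\|q_{I^c}\|g',\ a_J\big\rangle .$$
W.o.p., $\|g_I\|=o(1)$, and the rows of $Z_{I,J}$ together with $g'$ have Gram matrix $\sigma^2(\nu-\varepsilon)\mathrm{Id}+o(1)$. By (10), the value is then at least
$$\|q\|^2-\sigma\sqrt{\nu-\varepsilon}\,\varphi\|q\|-o(1)\ge\varepsilon\delta/4-o(1).$$
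The Gaussian inf–sup is always nonnegative, because $q=0$ is allowed. Its conditional expectation is therefore at least $\varepsilon\delta/10$ w.o.p. Lemma 2 now gives $F>0$ w.o.p. ∎

### 4.4. Projections of many vectors

The probability in Lemma 3 is too weak for a union over all $2^r$ sets $S$. However, a large volume requires many bad vectors, and we show that this is much less likely than one.

Let $Q$ be the set of all $w$ that belong to a $1$-regular triple with $|\operatorname{supp}t|\le L_0$ and with cost at most $1$ for the zero shift.

**Lemma 4.** *With the parameters of Lemma 3, w.o.p. for all $S$ and all $w_1,\dots,w_s\in Q$,*
$$\operatorname{vol}(P_S[w_1,\dots,w_s])^2\le\big((1+5\delta)(\nu+\varepsilon)\big)^s .$$

*Proof.* For bounded $s$, use Lemma 3, a union bound and Hadamard's inequality. For large $s$, apply Gram–Schmidt to the vectors $P_Sw_i$. Every resulting length is at most $M_1$. It therefore suffices to show that only boundedly many lengths exceed
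$$\Theta=\sqrt{(1+4\delta)(\nu+\varepsilon)}.$$

*Step 1: witnesses.* Fix $S$, a shift and an integer $K$. A *witness* for a matrix $H^\circ\in\mathbb R^{N\times r}$ is a tuple $(a,t,x,q)$ with the following properties, where $w=H^\circ a$.

- With $H^\circ$ in place of $H$, the triple $(w,t,x)$ is $2$-regular and has cost at most $1+\delta$. Also, $|\operatorname{supp}t|\le(K+1)L_0$.
- The vector $q$ has unit norm, is orthogonal to $\mathbf 1$ and to the columns of $H^\circ_{S^c}$, and satisfies $\langle q,w\rangle\ge\Theta$.

With $\Delta=H-H^\circ$, the *defect* of the witness is
$$\|\Delta a\|^2+\|\Delta t\|^2+\|\Delta^\top w\|^2+\|\Delta^\top q\|^2 .$$
There is $\zeta\in(0,1)$, independent of $K$, such that w.o.p. every witness of every $H^\circ$ has defect at least $\zeta$.

To see this, suppose a defect is below $\zeta$, and put $w^*=Ha$. Then $\|w^*-w\|\le\sqrt\zeta$, and $\|H^\top w^*-H^{\circ\top}w\|_\infty\le3\sqrt\zeta$ by (4). For small $\zeta$, the triple $(w^*,t,x)$ is $3$-regular for $H$ with cost at most $1+2\delta$. Lemma 3 gives $\|P_Sw^*\|^2\le(1+3\delta)(\nu+\varepsilon)$.

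On the other hand, $Z_{S^c}^\top q=\Delta_{S^c}^\top q$, so $\|(I-P_S)q\|\le C\sqrt\zeta$ by Lemma 1(i). Hence $\|P_Sw^*\|\ge\Theta-C\sqrt\zeta$. For small $\zeta$ these two bounds are incompatible.

*Step 2: concentration.* Consider families of $K$ witnesses for a common $H^\circ$ such that the matrices
$$B=[a_1,t_1,\dots,a_K,t_K],\qquad U=[w_1,q_1,\dots,w_K,q_K]$$
have norm at most $R$. The constant $R$ comes from Step 3 and is independent of $K$. The average defect of such a family is $(\|\Delta B\|_F^2+\|\Delta^\top U\|_F^2)/K$. Let $\Psi(H)$ be its infimum over all $H^\circ$ and all such families, truncated at $1$. Step 1 gives $\mathbb E\Psi\ge\zeta/2$ for large $N$.

If $\Psi(H)=1$, resampling cannot increase it. Otherwise, take a family arbitrarily close to the infimum. Changing $H_{nj}$ by $\tau$, where $\tau^2\le C/N$, increases its average defect by at most
$$\frac1K\Big(2|\tau|\,\big|(\Delta BB^\top+UU^\top\Delta)_{nj}\big|+\tau^2\big((BB^\top)_{jj}+(UU^\top)_{nn}\big)\Big).$$
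We have $\|\Delta BB^\top+UU^\top\Delta\|_F^2\le2R^2K$. Both $\sum_j(BB^\top)_{jj}^2$ and $\sum_n(UU^\top)_{nn}^2$ are at most $2R^4K$. The squared increases therefore sum to at most $C/(KN)$. Applying (T1) to $-\Psi$ gives
$$\mathbb P(\Psi=0)\le8e^{-\zeta^2KN/C},$$
with $C$ independent of $K$.

Take a net of the shifts with a sufficiently small constant mesh. Its size is $e^{CN}$, again independently of $K$. For a large constant $K$, w.o.p. $\Psi>0$ for every $S$ and every shift in the net.

*Step 3: extracting a family.* Suppose that $L$ Gram–Schmidt lengths exceed $\Theta$. Keep these indices, write $w_i=Ha_i$, and let $(w_i,t_i,x_i)$ be the associated triples. The Gram–Schmidt directions $q_i$ are orthonormal and lie in the range of $P_S$. They satisfy $\langle q_i,w_i\rangle>\Theta$, and $\langle q_i,w_l\rangle=0$ for $l<i$.

The vectors $a_i,w_i,t_i,x_i$ have bounded norm. Color each pair of indices by its four inner products $\langle a_i,a_l\rangle$, $\langle w_i,w_l\rangle$, $\langle t_i,t_l\rangle$, $\langle x_i,x_l\rangle$, rounded to multiples of $1/K$. If $L$ is a large enough constant, Ramsey's theorem gives $2K$ indices whose pairs all have one color.

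Let $\bar a,\bar w,\bar t,\bar x$ be the averages over the first $K$ of these indices, and subtract them from the vectors of the last $K$. Within each of the four families, distinct differences have inner product $O(1/K)$. The resulting matrices $B,U$ thus have norm at most a constant $R$ independent of $K$. Moreover,
$$\|x_i-\bar x\|^2=\|x_i\|^2-\|\bar x\|^2+O(1/K),\qquad\langle q_i,w_i-\bar w\rangle>\Theta .$$
The difference triples are $2$-regular. For a shift in the net nearest to $(\bar w,H\bar t)$, their costs are at most $1+\delta$. With the $q_i$, they give $K$ witnesses for $H^\circ=H$ with zero defect. This contradicts Step 2. ∎

If $w_i=Ha_i$, then $P_Sw_i=P_SH_S(a_i)_S$. Dividing Lemma 4 by Lemma 1(iii), we obtain for all $S$ and all $w_i\in Q$
$$\big|\det[(a_1)_S,\dots,(a_s)_S]\big|\le\big((1+O(\delta))\sqrt e\big)^s. \tag{11}$$

### 4.5. Decomposing a feasible column

For small $\delta$, set $M_1=5/(\delta\sqrt\rho)$ and take $\eta$ from Lemma 3. Set $L_0=\lceil8/(\eta\delta)^2\rceil$ and $M_2=M_3L_0/\delta$, where $M_3$ is chosen below.

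**Lemma 5.** *W.o.p., every $y\in V$ can be written as*
$$y=\sum_j\beta_j\bar h_j+\omega w,\qquad w\in Q,\quad\omega\ge0,$$
*so that, after relabeling the columns,*
$$\max_j|\beta_j|\le2|\beta_1|,\qquad\sum_{j\ne1}|\beta_j|+\sqrt{c\rho}\,\omega\le\kappa\big(\ell(y)-|\beta_1|\big).$$
*Here $\kappa=1+O(\delta)\ge1$ does not depend on $y$.*

*Proof.* Let $\chi_j=\operatorname{sign}(h_j)/\sqrt{\theta N}$, so that $\langle\chi_j,\bar h_j\rangle=1$. By (4), for $i\ne j$ the inner product of $h_i$ or $\chi_i$ with $h_j$ or $\chi_j$ is $o_\theta(1)$.

Relabel so that $j=1$ maximizes $|\langle\chi_j,y\rangle|$, and put
$$\beta_1=\langle\chi_1,y\rangle,\quad y'=y-\beta_1\bar h_1,\quad D=\ell(y)-|\beta_1|,\quad\Lambda=\max\{\|y'\|,D\}.$$
Then $\ell(y_{\Omega_1^c})\le D$ and $\ell(y')\le3\Lambda$. We may assume $\Lambda>0$. Let
$$T=\{1\}\cup\{j:|\langle h_j,y'\rangle|>\eta\delta\Lambda/2\}.$$
Any $L_0$ columns have a Gram matrix of norm at most $2$, so $|T|\le L_0$.

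Set $\beta_j=\langle\chi_j,y'\rangle$ for $j\in T\setminus\{1\}$, and $\beta_j=0$ outside $T$. The choice of the first index gives $|\beta_j|\le2|\beta_1|$. Define
$$v=y-\sum_j\beta_j\bar h_j,\qquad\beta_*=\sum_{j\ne1}|\beta_j|,\qquad\Omega=\bigcup_{j\in T}\Omega_j,\qquad\tau=\ell(y_{\Omega^c}).$$
At most $L_0^2\theta^2N$ rows lie in two of these supports, and they contribute $o_\theta(1)\Lambda$ to $\ell(y')$. Hence
$$\beta_*+\tau\le D+o_\theta(1)\Lambda. \tag{12}$$
In particular, $\|v\|,\ell(v)\le5\Lambda/\sqrt\rho$.

Let $x$ equal $H^\top v$ on $T$ and vanish elsewhere. Then $\|H^\top v-x\|_\infty\le\eta\delta\Lambda$. For $j\in T$ we have $|\langle\chi_j,v\rangle|\le o_\theta(1)\Lambda$. The vectors $h_j-\ell_j\chi_j$, $j\in T$, have Gram matrix $(1-\rho)\mathrm{Id}+o_\theta(1)$. Therefore
$$\|x\|^2\le(1-\rho)\|v\|^2+\delta^2\Lambda^2. \tag{13}$$

Let $t=M_3\Lambda\mathbf 1_T$. We bound $\ell((|v|-|Ht|)_+)$ by separating four kinds of rows.

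- Rows outside $\Omega$ contribute $\tau$.
- Rows in two or more supports contribute $o_\theta(1)\Lambda$.
- Rows in exactly one support, with $|\xi|<M_3^{-1/2}$ there, contribute at most $\big(L_0\,\mathbb P(|\xi|<M_3^{-1/2})+o(1)\big)^{1/2}\|v\|$, by Hoeffding's inequality for their number.
- On the remaining rows, $|Ht|\ge\Lambda\sqrt{M_3/(\theta N)}$. Since $(|z|-b)_+\le z^2/b$, they contribute at most $\|v\|^2/(\Lambda\sqrt{M_3})$.

Choose $M_3$ so that the total is at most $\tau+\delta\Lambda$ for small $\theta$.

Let $\Gamma$ be the cost of $(v,t,x)$ for the zero shift, and put $\omega^2=\Gamma+\delta^2\Lambda^2$. Since $\omega\ge\delta\Lambda$, the triple $(v,t,x)/\omega$ shows that $w=v/\omega\in Q$. Lemma 3 with $S=[r]$, together with $|\mathbf 1^\top w|/\sqrt N\le M_1\sqrt\theta$, gives $\|v\|^2\le(1+2\delta)\omega^2$. By (13),
$$\omega^2\le(\tau+\delta\Lambda)^2/c+(1-\rho)(1+2\delta)\omega^2+2\delta^2\Lambda^2 .$$
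Since $\tau\le\Lambda$, this yields $\sqrt{c\rho}\,\omega\le\tau+O(\delta)\Lambda$. By (12),
$$\beta_*+\sqrt{c\rho}\,\omega\le D+O(\delta)\Lambda .$$
Finally, $\|y'\|\le\|v\|+2\beta_*/\sqrt\rho\le C_1D+O(\delta)\Lambda$, where $C_1\ge1$ depends only on $c$ and $\rho$. For small $\delta$ this gives $\Lambda\le2C_1D$, and the lemma follows. ∎

### 4.6. Proof of part (a)

Work with coefficient vectors in the basis $\bar h_j$. Define three types of *atoms*:

1. the vectors $\pm e_j$;
2. vectors of $\ell_1$ norm at most $\kappa$ and Euclidean norm at most $0.9$;
3. the coefficient vectors of $\kappa w/\sqrt{c\rho}$ for $w\in Q$.

By (4) and (11), every $s\times s$ minor formed from atoms of type 3 has modulus at most $\mu^s$, where $\mu=(1+O(\delta))\sqrt{e/c}$. Since $c>e$, we may choose $\delta$ so that
$$\mu\kappa^{22}<1,\qquad\kappa\sqrt{2/3}\le0.9 .$$

Let $y\in V$ have $\ell(y)=1$, and apply Lemma 5. Put $p=\min\{|\beta_1|,\beta_*\}$ and write
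$$\beta=(|\beta_1|-p)\operatorname{sign}(\beta_1)e_1+\beta^\circ .$$
Every entry of $\beta^\circ$ has modulus at most $\min\{2p,\beta_*\}\le\frac23(p+\beta_*)$, and $\|\beta^\circ\|_1=p+\beta_*$. Thus $\|\beta^\circ\|\le\sqrt{2/3}\,(p+\beta_*)$. The coefficient vector of $y$ is therefore a combination of one atom of each type, with weights
$$|\beta_1|-p,\qquad(p+\beta_*)/\kappa,\qquad\sqrt{c\rho}\,\omega/\kappa .$$
These sum to at most one. Give any remaining weight to the zero vector, which has type 2. The first weight equals one only if $y=\pm\bar h_1$.

By multilinearity, the determinant of any feasible $A$ is an average of determinants whose columns are atoms. If all columns have type 1, the modulus is at most one.

Otherwise, let there be $s'$ columns of type 2 and $s$ of type 3. Repeated coordinate vectors give determinant zero, so we may delete the type 1 columns and their rows. Laplace expansion bounds the remaining determinant by $\mu^s$ times the sum of the absolute maximal minors of the type 2 columns.

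That sum is at most $\kappa^{s'}$, the bound on the product of their $\ell_1$ norms. By the Cauchy–Schwarz inequality, the Cauchy–Binet formula and Hadamard's inequality, it is also at most $\binom{s+s'}s^{1/2}0.9^{s'}$. Since $\binom{s+s'}s\le10^s(10/9)^{s'}$, the determinant has modulus at most
$$\mu^s\min\big\{\kappa^{s'},\ (10^s\,0.9^{s'})^{1/2}\big\}<1 .$$
Here the first bound applies when $s'<22s$. The second applies when $s'\ge22s$, because $10\cdot0.9^{22}<1$.

Hence $|\det A|<1$ unless $A$ is a signed permutation matrix. This proves (a) for (2). When $\xi>0$, the feasible set of (1) is smaller and still contains the ground truth. ∎

### 4.7. Proof of parts (b) and (c)

We need a nonnegative version of the $\ell_1$ quotient property [19], with the right constant.

**Lemma 6.** *Fix $c>0$ and $\delta\in(0,1)$, and let $\theta$ be small. For each deterministic unit vector $u\in\mathbb R^N$, w.o.p. there is $v\ge0$ with*
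$$u+v\in V,\qquad\ell(v)\le(1+\delta)\sqrt c,\qquad\|v\|\le\delta^2 .$$
*The same holds after deleting one column of $H$.*

*Proof.* Let $\mathcal K$ be the compact convex set of $v\ge0$ satisfying the two bounds. Let $\mathcal T$ be the set of unit vectors $q$ with $\langle q,u+v\rangle\le0$ for all $v\in\mathcal K$. If $u+\mathcal K$ misses $V$, separation gives $q\in\mathcal T$ with $H^\top q=0$. We exclude this.

For $g'\in\mathbb R^N$ as in Section 4.2, let
$$E=\big\{n:-g'_n\ge\sigma(1-\delta/8)\sqrt{2\log(1/\theta)/N}\big\}.$$
For small $\theta$, w.o.p. $|E|\ge\theta^{1-\delta/8}N$. Take $v$ to be a positive multiple of $\mathbf 1_E$ with $\ell(v)=(1+\delta)\sqrt c$. Then $\|v\|=o_\theta(1)$, so $v\in\mathcal K$, and
$$\langle-g',u+v\rangle\ge\sigma(1+3\delta/4)\sqrt\varepsilon-o(1).$$
Removing from $-g'$ its component along $u+v$ does not decrease its inner product with any $q\in\mathcal T$. Hence
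$$\sup_{q\in\mathcal T}\langle-g',q\rangle\le\sigma\sqrt{1-(1+\delta)\varepsilon}. \tag{14}$$

If $H^\top q=0$, then $Z^\top q=t\mathbf 1/\sqrt r$ with $|t|\le\|Z\|\le C$. Take $\alpha$ from Lemma 2 with $\zeta=\delta\varepsilon/20$. As in Lemma 3, fix the bounded set $I=\{n:|q_n|>\alpha\}$ and condition on the rows $Z_{I,:}$. Apply Lemma 2 to
$$\inf_{q,t}\ \sup_a\ \langle a,Z^\top q-t\mathbf 1/\sqrt r\rangle,$$
where $q\in\mathcal T$, $\|q_{I^c}\|_\infty\le\alpha$, $|t|\le C$, $\|a\|\le2$ and $\|a\|_\infty\le\alpha$.

In the Gaussian problem, choose $a=Z_{I,:}^\top q_I+\|q_{I^c}\|g$. W.o.p., uniformly in $q$,
$$\|a\|^2=\sigma^2(1-\varepsilon)+o(1),\qquad\|a\|_\infty=o(1),\qquad\langle a,\mathbf 1\rangle/\sqrt r=o(1).$$
By (14), the objective is at least
$$\|a\|^2-\sigma\|a\|\sqrt{1-(1+\delta)\varepsilon}-o(1)\ge\delta\varepsilon/4 .$$
The Gaussian inf–sup is always nonnegative, so the original one is positive w.o.p. Deleting a column changes none of these estimates. ∎

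*Part (b) when $c<1$.* Choose $\delta,\tau>0$ with $\mathbb P(|\xi|\ge\tau)>(1+\delta)^2c$. Let $E$ be the set of rows where $|h_r|\ge\tau/\sqrt{\theta N}$, and put $u=-\operatorname{sign}(h_r)\mathbf 1_E/\sqrt{|E|}$. Condition on $h_r$ and apply Lemma 6 to the other columns. For small $t>0$, the vector $y=h_r+t(u+v)$ satisfies
$$\ell(y)\le\ell_r-t\sqrt{|E|/(\theta N)}+t(1+\delta)\sqrt c<\ell_r .$$
It is nonnegative if $H$ is. Replacing $\bar h_r$ by $y/\ell(y)$ gives $|\det A|=\ell_r/\ell(y)>1$.

*Part (b) when $c<e\rho$.* Apply Lemma 6 to every coordinate vector of $\mathbb R^N$. This gives a nonnegative $N\times N$ matrix $Y=HB$ with $\|Y-I\|_F\le\delta^2\sqrt N$, whose columns satisfy $\ell(y_n)\le(1+\delta)\sqrt c+o(1)$. Put $s=\lfloor(1-\delta)N\rfloor$, which is at most $r$ for small $\theta$. By Weyl's inequality, the $s$th largest singular value satisfies
$$\sigma_s(Y)\ge1-\|Y-I\|_F/\sqrt{N-s+1}\ge1-\delta. \tag{15}$$

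Suppose the ground truth is optimal. Any $s$ of its columns may be replaced by normalized columns of $Y$. Hence every $s\times s$ minor of $B$ has modulus at most $((1+2\delta)\sqrt{c/\rho})^s$.

Let $\wedge^s$ denote the matrix of $s\times s$ minors. The mean squared distance from $h_j$ to a fixed subspace of dimension $i$ is at most $1-i/N+\theta$. Therefore
$$\mathbb E\|\wedge^sH\|_F^2\le\binom Ns\prod_{i=0}^{s-1}(1-i/N+\theta).$$
Now use $\wedge^sY=(\wedge^sH)(\wedge^sB)$, (15) and Markov's inequality. With probability tending to one, optimality implies
$$(1-\delta)^{2s}\le N\binom Ns^3\Big(\frac{(1+2\delta)^2c}\rho\Big)^s\prod_{i=0}^{s-1}(1-i/N+\theta).$$
Take logarithms, divide by $N$, and let $N\to\infty$. As $\theta$ and $\delta$ tend to zero, this inequality becomes $0\le\log(c/\rho)-1$. It is therefore false for small $\delta$ and $\theta$.

*Part (c).* Use the same $Y=HB$ and $s$. If (3) holds, every column of $B$ has norm at most $3\sqrt{c/\rho}$. For $i=\lceil\delta N\rceil$, this gives $\sigma_i(B)\le3\sqrt{c/(\rho\delta)}$.

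The matrix $H$ is a rank-one perturbation of $Z$. By the Marchenko–Pastur theorem [20], its singular values have a limiting law, which tends as $\theta\to0$ to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Thus $\sigma_{s-i+1}(H)=O(\delta)$ for small $\theta$, with probability tending to one. It follows that
$$\sigma_s(Y)\le\sigma_{s-i+1}(H)\,\sigma_i(B)=O(\delta)/\sqrt\delta,$$
which contradicts (15) for small $\delta$. **Q.E.D.**

## 5. Discussion

Theorem 1 can be read against two benchmarks. If a column of $H_\natural$ has fewer than $r-1$ zeros, it can be perturbed within $V$ without changing its support. So an excess $N-r$ of about $k$ is needed before the zeros determine the factor at all. If the other $r-1$ columns were known, finding the last one by $\ell_1$ minimization would be a compressed sensing problem with $N-r+1$ measurements. For Gaussian measurements, its threshold is asymptotically $2k\log(N/k)$ [21]. The determinant criterion knows none of the columns and pays at most a factor $e$ more. For entries of constant modulus, it pays exactly that factor.

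The result has limits. The density $\theta$ is small and fixed, our $\theta_0$ is not explicit, and $\xi$ is bounded. When $|\xi|$ is not constant, the threshold constant is located only in the interval $[2\max\{1,e\rho\},\,2e]$. Like the theorem of [1], ours concerns global optima and does not provide an algorithm for finding them.

To conclude, sufficient scattering is not what limits the criterion of [1]. Normalizing the columns makes it a sparse recovery method that identifies almost square factors, and $2e$ is the best constant valid for all bounded laws of the entries.
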